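# Finite-Horizon Peak AoI in Uplink IoT Networks: Time-Triggered Traffic Is Nearly Optimal Among Uncoordinated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic updates minimize the age of information (AoI) in classical first come first serve queues. Under mutual interference, approximate steady-state models suggest instead that event-triggered (ET, Bernoulli) traffic beats time-triggered (TT, periodic) traffic. We compare both with all independent stationary sources, using the largest peak AoI in a mission of $H$ slots. We treat the exact interacting queues, with Rayleigh fading and persistent retransmissions.

Take any network of $N$ devices with separate receivers. Suppose some such traffic keeps the peak AoI at most $P$ for just $P$ slots, with probability $1-\varepsilon$. Then TT traffic with random offsets on a common frame grid keeps it $O(P\log(NH/\varepsilon))$ for the whole mission, with probability $1-12\varepsilon$. Fully asynchronous offsets need the hypothesis for a longer time and cost a further factor $O(D\log^3(N/\varepsilon))$, where $D$ is the weighted interference degree. ET traffic has no such guarantee.

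For the Poisson uplink with full path-loss inversion, fixed threshold $\theta$ and update period $T\to\infty$, we find the time until an update is first delayed by more than a period. Let $\Gamma=\log^2T/(2\log(1+\theta))$. In a region of area $e^{\nu\Gamma}$, $0<\nu<1$, with $T^{o(1)}$ devices per cell, this time is $e^{(1-\nu+o(1))\Gamma}$ under ET traffic and $\exp(T^{1-\sqrt\nu+o(1)})$ under asynchronous TT traffic. In the whole plane, with a large enough power of $\log T$ devices per cell, congestion reaches a given cell at times $e^{(1/3+o(1))\Gamma}$ and $e^{(1/2+o(1))\Gamma}$, respectively. No independent stationary traffic that updates within $T$ slots with probability at least $1/2$ improves either TT exponent.

## I. Introduction

An Internet of Things (IoT) device can report on a timer or at random instants. When many devices share a channel, this choice also determines how their transmissions meet. Two periodic devices that collide once will meet again in every period, whereas random devices keep changing their interferers. A designer needs to know which is better for freshness, and whether some third pattern beats both.

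### A. Background

For one queue, regular arrivals are classically best for delay [2], and Talak, Karaman and Modiano [3] proved corresponding results for the age of first come first serve (FCFS) queues. Emara, ElSawy and Bauch [1] raised the question for a Poisson uplink with interacting queues. Their approximate fixed-point model gives ET traffic the smaller mean peak AoI (PAoI), which they attribute to the repeated interference under TT traffic. Rigorous work on Poisson networks of queues mostly bounds stability through dominant systems [4], [5]. Age without feedback is studied in [6].

Networks with retransmissions are often only metastable: they work well for a long time and then congest [7]. The closest earlier lifetime result is that of Drmota and Schmid [8], who found the asymptotic operation time of a single slotted ALOHA channel with Poisson arrivals. AlAmmouri, Andrews and Baccelli [9] studied metastability in one uplink cell, also with Poisson arrivals. Recent work treats the instability and metastability of backoff protocols [10], [11] and finite-time queue peaks [12]. We know of no earlier result that optimizes the lifetime of an interference network over its traffic law.

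Three ideas are borrowed. Random offsets that break up interactions resemble the random delays of Leighton, Maggs and Rao [13]. Merging clusters up to a critical size follows Aizenman and Lebowitz [14]. The balance between nucleation and growth that gives the exponent $1/3$ is that of Dehghanpour and Schonmann [15].

### B. Contributions

We measure the largest PAoI over a finite mission, rather than the steady-state mean used in [1]. Under this criterion repetition is an advantage. ET traffic keeps trying new arrival patterns until it finds one that congests the network, while TT traffic draws its pattern once.

- On every finite network with separate receivers, TT traffic on a common frame grid is within a factor $O(\log(NH/\varepsilon))$ of the best independent stationary traffic, with failure probability $12\varepsilon$ in place of $\varepsilon$ (Theorem 1).
- The asynchronous TT traffic of [1] has a similar guarantee on every finite network, with further logarithms and a factor of the interference degree (Theorem 2).
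- In Poisson uplinks of area $e^{\nu\Gamma}$, $0<\nu<1$, the lifetime is quasi-polynomial in $T$ under ET traffic and exponential in a power of $T$ under TT traffic. We find both exponents as $T\to\infty$ and show that the TT exponent is optimal among independent stationary sources that update as often (Theorem 3).
- We find the corresponding exponents for a given cell of the infinite uplink with sufficiently many devices per cell (Theorem 4).

No mean-field or decoupling approximation is used.

### C. Notation and Organization

Logarithms are natural and time intervals consist of integer slots. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$. The constants $C$ depend only on the threshold and the path-loss exponent.

Section II gives the model. Section III treats the Poisson geometry, and Section IV analyzes the queues and proves the theorems. Section V compares the traffic models and Section VI concludes.

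## II. System Model

### A. Spatial & Physical Layer Parameters

A *network* is a set $V$ of devices with weights $w_{ij}\in[0,\infty]$, $w_{ii}=0$, and noise terms $\sigma_i\ge0$. When the set $S$ transmits, device $i$ is decoded with probability

$$p_i(S)=\exp\Big(-\sigma_i-\sum_{j\in S}w_{ij}\Big),\tag{1}$$

conditionally on the past and on the traffic. This covers any fixed geometry, path loss and transmit powers under Rayleigh fading that is independent across links and slots. The network has *separate receivers* if the decoding events within a slot are conditionally independent. Only Theorem 1 assumes this.

For a finite network, let $N=|V|$. The *weighted degree* $D$ is the least positive integer with $\sum_j\min(w_{ij},1)\le D$ for all $i$.

In the *Poisson uplink*, base stations (BSs) form a planar Poisson process of unit intensity. Each Voronoi cell holds $n$ independent uniformly placed devices. Device $j$ is at $u_j$, is served by the BS at $b_j$, and fully inverts its path loss. There is no noise. With path-loss exponent $\eta>2$ and decoding threshold $\theta>0$,

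$$w_{ij}=\log\Big(1+\theta\,\frac{|u_j-b_j|^\eta}{|u_j-b_i|^\eta}\Big)\le w:=\log(1+\theta),\qquad i\ne j.\tag{2}$$

Equality holds within a cell. The case $n=1$ is the model of [1] with its default power control. In the uplink *of area $A$*, only devices whose BS lies in the centered square of area $A$ are switched on.

### B. Temporal & MAC Layer Parameters

Each device has an unlimited FCFS queue, empty at the start of slot $0$. A packet may be sent in the slot in which it is generated. Every device with a nonempty queue transmits, and $\mathcal A_t$ is the set of these *active* devices in slot $t$. Failed packets are retransmitted until decoded.

A *traffic* assigns to each device a random set of generation slots in $\mathbb Z$, independent of the fading. Negative slots are ignored. The traffic is *uncoordinated with gap $a$* if, given the geometry:

- the sets are independent and stationary;
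- each set meets a given window of $a$ slots with probability at least $1/2$.

The laws may differ between devices and may depend on the geometry.

Under *ET traffic*, each device generates a packet in each slot independently with probability $1/T$. Under *asynchronous TT traffic*, device $j$ generates in the slots $\beta_j+T\mathbb Z$, with independent offsets $\beta_j$ uniform on $[0,T)$. Both are uncoordinated with gap $T$.

*Framed TT traffic* with parameters $(a,d,s)$ has period $T=8s(a+d)$ and offsets

$$\beta_j=s\big(r_j(a+d)+y_j\big),\tag{3}$$

where the pairs $(r_j,y_j)$ are independent and uniform on $[0,8)\times[0,a)$. Each period thus has eight subframes, each ending in a stretch without arrivals. This requires a common frame clock, but no device identities or locations.

### C. Age of Information

Let $G_i(l)$ be the generation slot of the $l$th packet of device $i$, with $G_i(0)=-1$. Its *waiting time* $\mathcal W_i(l)$ counts the slots from generation to delivery, inclusive. As in [1], a peak of the age is an inter-arrival time plus a waiting time. The PAoI of a mission of $H\ge1$ slots is

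$$\Delta_p(H)=\max\big\{G_i(l)-G_i(l-1)+\mathcal W_i(l):\ i\in V,\ G_i(l-1)<H\big\}.\tag{4}$$

A packet that is never generated or never delivered contributes $\infty$.

For the Poisson uplink, fix any deadline between $T$ and $T^3$. The results do not depend on the choice. The *lifetime* $\mathcal T$ is the earliest generation slot of a packet that waits longer than the deadline. We write $\mathcal T_o$ for the same quantity restricted to the cell covering the origin.

## III. Macroscopic Large Scale Analysis

In all statements about the Poisson uplink, $\theta$ and $\eta$ are fixed, $T\to\infty$ and $1\le n\le T^{o(1)}$. Put

$$L=\log T,\qquad \Gamma=\frac{L^2}{2w},\qquad R=(nL^{3\eta})^{2/(\eta-2)}=T^{o(1)}.$$

### A. Interference Neighborhoods

Two devices are *adjacent* if their BSs are within distance $R$. In particular, each device is adjacent to itself.

**Lemma 1.** *W.h.p. the BSs satisfy the following within distance $e^{L^3}$ of the origin, for all positions of the devices.*

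*(a) Each unit grid square holds at most $6L^3$ BSs. Each point is within $L^2$ of a BS, and each cell is within $L^2$ of its BS.*

*(b) Each device $i$ has at most $D_0=T^{o(1)}$ adjacent devices, and the sum of $w_{ij}$ over all nonadjacent $j$ in the plane is at most $1$.*

*Proof.* See Appendix A. ∎

### B. Strongly Interfering Groups

A *clique* is a set of $m=\lceil 8L/w\rceil$ devices with $w_{ij}\ge w-1/L$ for all distinct members $i,j$. Cliques occur even when $n=1$.

**Lemma 2.** *If $\log A=(\nu+o(1))\Gamma$ with $\nu>0$, then w.h.p. the uplink of area $A$ contains at least $Ae^{-o(L^2)}$ disjoint cliques.*

*Proof.* See Appendix B. ∎

## IV. Microscopic Queueing Analysis

The following bound controls bad fading throughout this section.

**Lemma 3.** *Fix the traffic, a device $i$, a slot $u$ and $x>0$. With probability at least $1-e^{-x}$, every interval $[u,t]$ in which $i$ is always active and never successful satisfies $\sum_{v=u}^t p_i(\mathcal A_v)\le x$.*

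*Proof.* Multiply $\exp(\sum_{v=u}^t p_i(\mathcal A_v))$ by the indicator that $i$ is active and unsuccessful throughout $[u,t]$. Since $(1-p)e^p\le1$, this is a nonnegative supermartingale started at $1$. Apply the maximal inequality. ∎

### A. TT Traffic on Arbitrary Networks

Fix a finite network, positive integers $a,d,H$, and $0<\varepsilon\le1/4$. Put

$$\kappa=\lceil\log(N/\varepsilon)\rceil,\qquad x=\kappa+\lceil\log H\rceil.$$

For $M\ge a$, a traffic *passes the test $(a,d,M,\varepsilon)$* if it is uncoordinated with gap $a$ and, with probability at least $1-\varepsilon$, all packets generated in $[0,M)$ wait at most $d$ slots.

We will show that a long delay under TT traffic can be compressed in time into an arrival pattern that would also defeat the tested traffic. The pattern depends only on the offsets, so its probability does not grow with $H$.

A *pattern* is a vector $(\tau_j)_{j\in V}$ with entries in $[0,M)\cup\{\infty\}$. Under the law $\mathbb P_\rho$, the entries are independent and take each finite value with probability $\rho$.

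A *$\gamma$-obstruction* of a pattern is a set $J$ of devices with finite $\tau_j$, together with integers $\tau_j'\ge\tau_j$, such that

$$\sum_{t=\tau_j}^{\tau_j'-1}p_j(S_t)\le\gamma\ \text{ for all }j\in J,\qquad \tau_i'-\tau_i\ge d\ \text{ for some }i\in J.\tag{5}$$

Here $S_t=\{j\in J:\tau_j\le t\le\tau_j'\}$.

**Lemma 4.** *Suppose some traffic passes the test $(a,d,M,\varepsilon)$.*

*(a) With separate receivers and $\rho=1/(8M)$, a $\frac12$-obstruction exists with $\mathbb P_\rho$-probability at most $\varepsilon$.*

*(b) On any network and for $\rho\le1/(4M)$, a $\frac1{2\kappa}$-obstruction with $|J|\le\kappa$ exists with $\mathbb P_\rho$-probability at most $2\varepsilon$.*

*Proof.* We first embed a pattern in the tested traffic. For each device, choose $u$ independently and uniformly in $[1-a,M-1]$. Select its first generation slot in $[u,u+a)$, provided that this slot exists and lies in $[0,M)$. By stationarity, each $t\in[0,M)$ is selected with probability

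$$\frac{1}{M+a-1}\sum_{y=0}^{a-1}\mathbb P\{\text{the first generation in }[0,\infty)\text{ is at }y\}\ge\frac1{4M}.$$

After independent thinning, the selected slots have law $\mathbb P_\rho$ for any prescribed $\rho\le1/(4M)$.

(a) With separate receivers, the queues can be constructed as follows. Give each packet an independent mark, uniform on $(0,1)$. Deliver it as soon as the product of $1-p_j(\mathcal A_t)$ over its attempts falls below its mark.

Start from $\rho=1/(4M)$ and keep a selected packet only if its mark is at most $1/2$. The kept slots have law $\mathbb P_{1/(8M)}$. A kept packet cannot be delivered while the success probabilities of its attempts sum to at most $1/2$.

Suppose the kept pattern has a $\frac12$-obstruction. Consider the first slot $t$ in which the kept packet of some $j\in J$ is delivered with $t<\tau_j'$. Then $\mathcal A_v\supseteq S_v$ for all $v\le t$, so (5) rules out this delivery. Hence there is no such slot, and the packet of device $i$ waits more than $d$ slots. This has probability at most $\varepsilon$.

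(b) Condition on the traffic and the selection, and fix an obstruction of the stated kind. Call a success of $j\in J$ *early* if it occurs in $[\tau_j,\tau_j')$. If no early success precedes slot $t$, then $\mathcal A_t\supseteq S_t$. Summing over the slot and device of the first early success bounds its probability by $|J|/(2\kappa)\le1/2$. So, with conditional probability at least $1/2$, the packet of device $i$ waits more than $d$ slots. ∎

**Theorem 1 (framed TT traffic).** *Suppose a finite network has separate receivers and some traffic passes the test $(a,d,a,\varepsilon)$. Then framed TT traffic with parameters $(a,d,2x)$, whose period is $T=16(a+d)x$, satisfies*

$$\mathbb P\{\Delta_p(H)\le2T\}\ge1-12\varepsilon.$$

*In particular, if some independent stationary traffic has $\Delta_p(P)\le P$ with probability at least $1-\varepsilon$, then a framed TT traffic has $\Delta_p(H)\le64Px$ with probability at least $1-12\varepsilon$.*

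*Proof.* Let $s=2x$. At most $4NH$ packets are generated before $H+2T$. Apply Lemma 3 from the generation slot of each. All its conclusions hold, except with probability $4NHe^{-x}\le4\varepsilon$. Assume that they do.

Call a packet *late* if it is generated before $H+T$ and waits more than $sd$ slots. Without late packets, $\Delta_p(H)\le2T$. Otherwise take an earliest late packet, generated by device $i$ in slot $t_i$, and let $z$ be the first slot of its subframe. All packets of earlier subframes have left before $z$. The slot $t^*=t_i+sd$ is still in this subframe.

Let $J$ be the set of devices that generate in $[z,t^*]$, and let $t_j$ be their generation slots. Let $f_j$ be the smaller of $t^*$ and the delivery slot. Cut time from $z$ into blocks of $s$ slots, numbered from $0$. Let $\tau_j$ and $\tau_j'$ be the blocks of $t_j$ and $f_j$.

If $\tau_j\le t<\tau'_j$, then block $t$ lies in $[t_j,f_j)$, and every active set in that block is contained in $S_t$. Therefore

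$$s\sum_{t=\tau_j}^{\tau_j'-1}p_j(S_t)\le x.$$

Also $\tau_i'-\tau_i=d$. We have found a $\frac12$-obstruction of the subframe's pattern.

There are only eight subframe patterns in the entire mission, each with law $\mathbb P_{1/(8a)}$. Lemma 4(a) bounds the probability of such an obstruction by $8\varepsilon$.

For the last assertion, take $a=d=P$. ∎

**Remark 1.** The factor $\log H$ is necessary. A single link with success probability $p\le1/2$ passes the test with $a=1$ and $d=\lceil\log(1/\varepsilon)/p\rceil$. As $H\to\infty$, its longest run of undecodable slots has order $(\log H)/p$, and this bounds the PAoI of every traffic from below.

Asynchronous traffic has no common pause in which the network empties, and its arrivals lie on no grid. The next proof deals with both difficulties.

**Theorem 2 (asynchronous TT traffic).** *Suppose that on a finite network some traffic passes the test $(a,d,M,\varepsilon)$, where $M=a+12\kappa Dd$. Then asynchronous TT traffic with any period $T\ge48\kappa^2xM$ satisfies*

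$$\mathbb P\{\Delta_p(H)\le2T\}\ge1-71\varepsilon.$$

*Proof.* Put $s=\lfloor T/(4M)\rfloor$ and $q=6\kappa x$. Then $s\ge2\kappa q$ and $T/8\le sM\le T/4$.

*Step 1: interactions are local.* Two devices are *near* if their offsets differ by at most $sd$ modulo $T$. Given the offset of one device, another is near it with probability at most

$$3sd/T\le1/(16\kappa D).$$

Call $j$ *strong* for $i$ if $w_{ij}>1/\kappa$, and *weak* otherwise. Each device has at most $\kappa D$ strong interferers. Let $J(i)$ consist of $i$ and all devices reached from it by repeatedly passing to a near, strong interferer.

If $|J(i)|>\kappa$, these steps contain a tree with $\kappa$ edges rooted at $i$. There are at most $4^\kappa(\kappa D)^\kappa$ candidate trees, and each has all its edges near with probability at most $(16\kappa D)^{-\kappa}$. Hence $\mathbb P\{|J(i)|>\kappa\}\le e^{-\kappa}$.

Let $Y_i$ be the total weight on $i$ of its near, weak interferers. Given $\beta_i$, the variable $\kappa Y_i$ is a sum of independent terms in $[0,1]$ with total mean at most $1/16$. Thus $\mathbb Ee^{\kappa Y_i}\le e^{(e-1)/16}\le2$, and $\mathbb P\{Y_i>1\}\le2e^{-\kappa}$.

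Let $\mathcal E$ be the event that $|J(i)|\le\kappa$ and $Y_i\le1$ for all $i$, and that the conclusion of Lemma 3 holds from every generation slot before $H+2T$. Then $\mathbb P(\mathcal E^c)\le\varepsilon+2\varepsilon+4\varepsilon=7\varepsilon$.

*Step 2: a late packet is explained by at most $\kappa$ packets.* Define late packets as in the previous proof, with the present $s$. Suppose $\mathcal E$ holds and a late packet exists. Take an earliest one, generated by $i$ in slot $t_i$, and put $t^*=t_i+sd$. Every packet present in a slot $u\le t^*$ was generated in $[u-sd,u]$.

Each $j\in J(i)$ has a unique $t_j\equiv\beta_j\pmod T$ with $|t_j-t_i|\le(\kappa-1)sd$. Let $J$ be the set of those $j$ with $0\le t_j\le t^*$. Let $f_j$ be the smaller of $t^*$ and the delivery slot of the packet generated at $t_j$.

Suppose $j\in J$ and $u\in[t_j,f_j]$. Every other device $j'$ active in slot $u$ is near $j$. If $j'$ is strong for $j$, then $j'\in J(i)$. Its packet was then generated within $2\kappa sd<T$ slots of $t_{j'}$, and hence exactly at $t_{j'}$. The active weak interferers have total weight at most $1$. Therefore

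$$p_j(\mathcal A_u)\ge e^{-1}p_j\big(\{j'\in J:\ t_{j'}\le u\le f_{j'}\}\big).\tag{6}$$

*Step 3: compression on a random grid.* Choose $z$ uniformly modulo $T$, independently of everything else. For every device let $y_j=(\beta_j-z)\bmod T$. Put $\tau_j=\lfloor y_j/s\rfloor$ if $y_j<sM$, and $\tau_j=\infty$ otherwise. This pattern has law $\mathbb P_{s/T}$, and $s/T\le1/(4M)$.

In the situation of Step 2, represent $z$ in $(t_i-T,t_i]$ and cut time into blocks of $s$ slots, with block $0$ starting at $z$. Call $z$ *good* if

- $\kappa sd\le t_i-z<sM-\kappa sd$, and
- no $t_j$ with $j\in J$ is among the last $q$ slots of its block.

The first condition allows $M-2\kappa d\ge M/2$ runs of $s$ consecutive values of $z$. The second removes at most $\kappa q\le s/2$ values from each run. So $z$ is good with conditional probability at least $sM/(4T)\ge1/32$.

For good $z$ and $j\in J$, the block of $t_j$ is $\tau_j$. Let $\tau_j'$ be the block of $f_j$. If $\tau_j\le t<\tau'_j$, the last $q$ slots of block $t$ lie in $[t_j,f_j)$. In these slots the set on the right of (6) is contained in $S_t$. Consequently

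$$\sum_{t=\tau_j}^{\tau_j'-1}p_j(S_t)\le\frac{e\,x}{q}\le\frac1{2\kappa}.$$

Since $\tau_i'-\tau_i=d$, this is an obstruction of the kind in Lemma 4(b). It follows that

$$\tfrac1{32}\,\mathbb P\{\mathcal E\text{ holds and a packet is late}\}\le2\varepsilon.$$

Adding $\mathbb P(\mathcal E^c)$ gives $71\varepsilon$. ∎

**Remark 2.** If $Dd=O(a)$, Theorem 2 loses only logarithmic factors. In general the test itself forces $D\le\lceil4a\log(2d)\rceil$. Indeed, every device generates in a given slot with probability at least $1/(2a)$. Given its own traffic, device $i$ therefore succeeds in a given slot with probability at most $\exp(-\sum_j\min(w_{ij},1)/(4a))$. But if its first packet is generated in $[0,a)$, that packet must leave within $d$ slots with conditional probability at least $1/2$.

**Remark 3.** Neither theorem has an analogue for ET traffic. Take two noiseless devices with $w_{12}=w_{21}=\infty$. Asynchronous TT traffic works forever with probability $1-1/T$. ET traffic deadlocks within $H$ slots with probability $1-(1-T^{-2})^H$, so it needs $T$ of order at least $\sqrt H$.

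### B. TT and ET Traffic in the Poisson Uplink

We now condition on a geometry satisfying Lemma 1. The next two lemmas give matching bounds on the probability of a dangerous arrival pattern. In both, $s$ measures how much bad fading is allowed to assist the pattern.

**Lemma 5.** *Fix $c>0$ and let $1\le s\le T^{1-c}$. Let $V_0$ be a set of $N_0$ switched-on devices in the region of Lemma 1. Call a device interior if all switched-on devices within $H+T$ adjacency steps of it belong to $V_0$. The probability that a packet generated before $H$ at an interior device waits more than $T$ slots is at most*

$$N_0(H+T)e^{-s/3}+N_0\,\Theta\,\exp\Big(-\frac{\log^2(T/s)}{2w}+o(L^2)\Big),\tag{7}$$

*where $\Theta=H+T$ for ET traffic and $\Theta=T$ for asynchronous TT traffic.*

*Proof.* Put

$$\Lambda=\log(T/s),\qquad \mu=\Big\lfloor\frac{\Lambda-3\log L}{w}\Big\rfloor,\qquad h_k=k\lceil se^{wk}\rceil.$$

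For large $T$ we have $\mu\ge2$ and $2\mu h_\mu\le T$.

*Step 1: clusters.* Identify a packet with its pair (device, generation slot). We define *clusters* in $V_0\times\mathbb Z$ recursively. Singletons are clusters. Two disjoint clusters of sizes $k_1,k_2$ are *linked* if a point of one and a point of the other have adjacent devices and slots less than $h_{\max(k_1,k_2)}$ apart. The union of two linked clusters is a cluster.

Start from the single packets generated in $V_0$ during $[0,H+T)$, and merge linked clusters for as long as possible.

*Step 2: small clusters clear quickly.* Suppose all final clusters have size below $\mu$. Suppose also that the conclusion of Lemma 3, with $s/3$ in place of $x$, holds for all devices of $V_0$ and all starting slots before $H+T$. The second assumption accounts for the first term of (7).

Give a packet generated in slot $u$, in a final cluster of size $k$, the due slot $t=u+h_k-1$. Suppose it is undelivered at the end of slot $t<H+T$, and all devices adjacent to its device $i$ are in $V_0$. We claim that some packet at a device adjacent to $i$ misses an earlier due slot.

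If not, every packet present at an adjacent device during $[u,t]$ belongs to the same cluster, since otherwise two final clusters would be linked. So $i$ has success probability at least $e^{-1-w(k-1)}$ throughout $[u,t]$. It must then succeed in each of the $k$ consecutive subintervals of length $\lceil se^{wk}\rceil$. This delivers $k$ other packets of a cluster of size $k$, which is impossible.

Now start from a packet at an interior device that is generated before $H$ and waits more than $T$ slots. It misses its due slot. Applying the claim at most $H+T$ times gives a negative due slot, a contradiction.

*Step 3: large clusters are rare.* Let $c_k$ be the largest number of possible clusters of size $k$ through a given point. Choose the part containing that point, the two linking points, and then the other part. This gives

$$c_k\le\sum_{k_1+k_2=k}c_{k_1}\cdot k_1\cdot2D_0h_{\max(k_1,k_2)}\cdot c_{k_2}.$$

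Put $F=4\mu^3D_0=T^{o(1)}$. Since $\max(k_1,k_2)\le k_1k_2$, induction yields, for $k<\mu$,

$$c_k\le(Fs)^{k-1}e^{wk(k-1)/2}.$$

Hence

$$c_kT^{-k}\le F^ke^{-\phi(k)},\qquad \phi(k)=\Lambda k-wk^2/2.\tag{8}$$

If a merge ever reaches size $\mu$ or more, there are two linked clusters of generated packets with $k_1,k_2<\mu\le k_1+k_2$. Their slots differ by less than $2\mu h_\mu\le T$. Under either traffic, a given such set is generated with probability at most $T^{-k_1-k_2}$. For TT traffic this uses that no device generates twice in less than a period.

The function $\phi$ is concave, vanishes at $0$ and increases on $[0,\mu]$. Therefore

$$\phi(k_1)+\phi(k_2)\ge\phi(\mu)=\frac{\Lambda^2}{2w}-O(\log^2L).$$

By (8), the expected number of these pairs with a given first linking point is at most

$$\mu^2D_0TF^{2\mu}e^{-\phi(\mu)}=\exp\Big(-\frac{\Lambda^2}{2w}+o(L^2)\Big).$$

Under ET traffic there are $N_0(H+T)$ choices of that point. Under TT traffic, which is periodic on $\mathbb Z$, we may shift its slot into $[0,T)$. This leaves $N_0T$ choices. ∎

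For the converse, divide time into *epochs* of $2T^3$ slots. A clique *jams* if, for $T^3$ consecutive slots, all its members are active and their BSs decode nothing. A jam violates the deadline.

**Lemma 6.** *Let the traffic be uncoordinated with gap $T$, and let $1\le s\le T$. For each clique and epoch there is an event of the members' traffic in that epoch, called a trigger, with the following properties.*

*(a) Its probability is at least $\pi_s=\exp\big(-\log^2(T/s)/(2w)-O(L\log L)\big)$.*

*(b) If $Z$ of the first $B$ epochs contain a trigger of a clique from a given family, then, conditionally on the traffic, a clique of the family jams in these $B$ epochs with probability at least $1-\exp(-Ze^{-Cs})$.*

*Proof.* For $2\le k\le m$,

$$k\exp\big(-(k-2)(w-1/L)\big)\le q_k:=C_1ke^{-wk},\qquad C_1=e^{2w+8/w+1}.$$

Choose a constant $k_0\ge2$ such that $q_k\le1/2$ for all $k\ge k_0$. Begin the epoch with consecutive windows $I_{k_0},\dots,I_m$, where

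$$|I_{k_0}|=1,\qquad |I_k|=\min\big(T,\lceil se^{wk}/L^2\rceil\big)\quad(k>k_0).$$

The trigger is the event that members $1,\dots,k_0$ generate in $I_{k_0}$ and each member $k>k_0$ generates in $I_k$.

(a) By stationarity and a union bound, a device generates in a window of length $\ell\le T$ with probability at least $\ell/(4T)$. Put $\Lambda'=\log(TL^2/s)$. By independence, the trigger has probability at least

$$T^{-k_0}4^{-m}\exp\Big(-\sum_{k\ge1}\max(\Lambda'-wk,0)\Big)\ge T^{-k_0}4^{-m}e^{-\Lambda'^2/(2w)}.$$

(b) Fix a triggered clique and condition on the traffic and on the past before the epoch. Call a member *held* from its first generation in its prescribed window onward. Consider a slot of $I_k$ before which no held member has succeeded. Between $k-1$ and $k$ members are held, and all of them are active. One of them succeeds with probability at most $q_k$. Thus no held member succeeds up to the end of $I_m$ with probability at least

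$$\exp\Big(-2\sum_{k=k_0}^mq_k\big(1+se^{wk}/L^2\big)\Big)\ge e^{-Cs},$$

where we used $m=O(L)$.

While all $m$ members are active, their BSs decode some packet in a given slot with probability at most $nm\,e^{-(m-1)(w-1/L)}=T^{-8+o(1)}$. The next $T^3$ slots therefore form a jam with probability at least $1/2$. All of this fits in the epoch. Increase $C$ and apply the bound successively to one triggered clique in each of the $Z$ epochs. ∎

**Theorem 3 (finite uplink).** *Let $1\le n\le T^{o(1)}$ and $\log A=(\nu+o(1))\Gamma$, with $0<\nu<1$. In probability as $T\to\infty$,*

$$\text{ET:}\quad\frac{\log\mathcal T}{\Gamma}\to1-\nu,\qquad\qquad\text{asynchronous TT:}\quad\frac{\log\log\mathcal T}{\log T}\to1-\sqrt\nu.$$

*Moreover, for each $\gamma>0$, every uncoordinated traffic with gap $T$ has $\mathcal T\le\exp(T^{1-\sqrt\nu+\gamma})$ w.h.p.*

*Proof.* Fix a small $\gamma>0$. Below, horizons and numbers of epochs are rounded to integers.

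*Lower bounds.* Apply Lemma 5 to the whole network, so that $N_0\le e^{(\nu+o(1))\Gamma}$. For ET traffic take $s=L^3$ and $H=e^{(1-\nu-\gamma)\Gamma}$. For TT traffic take

$$s=T^{1-\sqrt\nu-\gamma},\qquad H=\exp(T^{1-\sqrt\nu-2\gamma}).$$

The first term of (7) tends to zero in both cases. The second is at most $e^{(-\gamma+o(1))\Gamma}$ and $e^{(\nu-(\sqrt\nu+\gamma)^2+o(1))\Gamma}$, respectively.

*Upper bounds.* Lemma 2 provides $K=e^{(\nu+o(1))\Gamma}$ disjoint cliques.

Under ET traffic take $s=1$. Each epoch independently contains a trigger with probability at least $\frac12\min(1,K\pi_1)=e^{-(1-\nu+o(1))\Gamma}$. Among the first $B=e^{(1-\nu+\gamma)\Gamma}$ epochs we thus have $Z\to\infty$ in probability, and Lemma 6(b) gives a jam.

For general traffic take $s=T^{1-\sqrt\nu+\gamma/2}$, so that $K\pi_s\to\infty$. Let $B=\lceil2Le^{Cs}/\pi_s\rceil$. The number of triggered epochs of one clique is at most $B$ and has mean at least $\pi_sB$. It is therefore at least $\pi_sB/2$ with probability at least $\pi_s/2$, whatever the dependence in time.

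Different cliques have independent traffic, so w.h.p. $Z\ge Le^{Cs}$. Lemma 6(b) gives a jam w.h.p. by slot $2T^3B\le\exp(T^{1-\sqrt\nu+\gamma})$. This covers TT traffic as well. ∎

With enough devices per cell, a jam spreads to other cells, although the offered load per cell is only $T^{-1+o(1)}$.

**Theorem 4 (infinite uplink).** *Let all cells of the plane be switched on, with $L^{6\eta+3}\le n\le T^{o(1)}$. In probability as $T\to\infty$,*

$$\text{ET:}\quad\frac{\log\mathcal T_o}{\Gamma}\to\frac13,\qquad\qquad\text{asynchronous TT:}\quad\frac{\log\mathcal T_o}{\Gamma}\to\frac12.$$

*Moreover, for each $\gamma>0$, every uncoordinated traffic with gap $T$ has $\mathcal T_o\le e^{(1/2+\gamma)\Gamma}$ w.h.p.*

*Proof.* Let $\zeta=1/3$ for ET traffic and $\zeta=1/2$ otherwise, and fix a small $\gamma>0$.

*Lower bounds.* Take $H=\lceil e^{(\zeta-\gamma)\Gamma}\rceil$ and $s=L^3$ in Lemma 5. Let $V_0$ contain the devices whose BS is within $L^2+R(H+T)$ of the origin. The devices of the cell covering the origin are interior, and $N_0\le H^2T^{o(1)}$. The first term of (7) tends to zero. The second is at most $H^3e^{-\Gamma+o(L^2)}$ for ET traffic and $H^2e^{-\Gamma+o(L^2)}$ for TT traffic. Both tend to zero.

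*Upper bounds: a jam appears.* Now take $H=\lceil e^{(\zeta+\gamma)\Gamma}\rceil$. Call a cell *wide* if its area is at least $L^{-4}$. By Lemma 1(a), the disk of radius $L^2$ about any point $y$ with $|y|\le H$ is covered by $O(L^7)$ cells with BSs within $2L^2$ of $y$. One of them is wide. Hence $K\ge H^2L^{-5}$ wide cells have their BS within distance $H$ of the origin. Each contains a clique, since $n\ge m$.

Use Lemma 6 with $s=1$ and $B=H$. For ET traffic, $H\min(1,K\pi_1)\to\infty$, so $Z\to\infty$ in probability as before. For general traffic, $K\pi_1\ge e^{\gamma\Gamma}$. Split the cliques into $\lceil L\rceil$ nearly equal groups. By independence, w.h.p. group $l$ has a trigger in epoch $l$ for every $l$, so $Z\ge L$. In both cases a clique in one of these wide cells jams w.h.p. by slot $2T^3H$.

*Upper bounds: the jam spreads.* Call a device *loud* if it is at least $L^{-3}$ from its BS. A device in a wide cell is loud with probability at least $1-\pi L^{-2}$. For BSs within distance $2H$ and slots before $T^4H$, the following hold w.h.p.

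1. Every wide cell has at least $4n/5$ loud devices.
2. In every wide cell and every window of $T$ slots, at least $n/4$ loud devices generate a packet.
3. No device succeeds in a slot in which its success probability is at most $e^{-L^3/5}$.

Indeed, each item concerns $e^{O(L^2)}$ instances. In items 1 and 2, Hoeffding's inequality bounds each failure probability by $e^{-\Omega(n)}$. In item 3 the bound is $e^{-L^3/5}$.

Call a wide cell *congested* when at least $n/4$ of its loud devices are active. By item 2, the jammed cell is congested $T$ slots into its jam. By (2), a loud device puts weight at least

$$\log\big(1+\theta(6L^5)^{-\eta}\big)\ge L^{-6\eta}$$

on every other device whose BS is within $5L^2$ of its own. Since $(n/4-1)L^{-6\eta}\ge L^3/5$, item 3 shows that a congested cell stops all decoding at these BSs, including its own. It stays congested until slot $T^4H$, and every wide cell in this range is congested $T$ slots later.

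Place points at spacing at most $L^2$ on the segment from the jammed BS to the origin, and choose a wide cell with BS within $2L^2$ of each. Consecutive BSs are within $5L^2$, so congestion advances one cell in every $T$ slots. The BS covering the origin therefore decodes nothing during $[3T^3H,T^4H)$. With probability at least $1-2^{-n}$, its cell generates a packet in the first $T$ slots of this interval. Thus $\mathcal T_o\le4T^3H=e^{(\zeta+\gamma+o(1))\Gamma}$ w.h.p. As $\gamma$ is arbitrary, the theorem follows. ∎

## V. Comparison of the Traffic Models

The table collects the lifetimes. The TT exponents are the best possible among uncoordinated sources with gap $T$.

| Poisson uplink | ET traffic | Asynchronous TT traffic |
|---|---|---|
| Area $e^{\nu\Gamma}$, $0<\nu<1$, $n\le T^{o(1)}$ | $e^{(1-\nu+o(1))\Gamma}$ | $\exp(T^{1-\sqrt\nu+o(1)})$ |
| A given cell of the plane, $L^{6\eta+3}\le n\le T^{o(1)}$ | $e^{(1/3+o(1))\Gamma}$ | $e^{(1/2+o(1))\Gamma}$ |

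Within the range of Theorem 3, solving for the period at which the lifetime equals $H$ gives

$$\log T_{\rm ET}\sim\sqrt{2w\log(AH)},\qquad \log T_{\rm TT}\sim\sqrt{2w\log A}+\log\log H.$$

For ET traffic, a longer mission is as harmful as a larger network, because each supplies new arrival patterns. For TT traffic, a longer mission supplies only new fading. Its effect on the required period is then logarithmic in $H$.

These comparisons concern finite missions and large $T$, so they neither confirm nor contradict the steady-state curves computed in [1] for moderate $T$. They also assume exact periods and no backoff. We do not know whether the factor $D$ in Theorem 2 is necessary.

## VI. Conclusion

Over a finite mission, the classical advantage of periodic updates survives interference. On any finite network with separate receivers, framed TT traffic matches every independent stationary traffic up to a logarithmic factor. Asynchronous TT traffic does so up to further logarithms and the interference degree. In the Poisson uplinks studied here, it attains the best lifetime exponent of any uncoordinated traffic, and in the finite ones it outlasts ET traffic by a factor exponential in a power of the period. The temporal correlation of TT interference is the cause: it limits how many arrival patterns the network ever has to withstand.

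## Appendix A: Proof of Lemma 1

Put $h(z)=L^3+4\log(1+|z|)$. For every $z\in\mathbb Z^2$, require that the unit square centered at $z$ holds at most $h(z)$ BSs, and that some BS is within $\sqrt{h(z)}$ of $z$. The total failure probability is at most

$$\sum_z\big(e^{e-1-h(z)}+e^{-\pi h(z)}\big)=O(e^{-L^3}).$$

On this event, a point of the cell of $b$ at distance $r$ from $b$ satisfies $r\le1+\sqrt{h(b)+4\log(2+r)}$. For large $L$ this gives $r\le2\sqrt{h(b)}$. In the stated region $h\le6L^3$, which proves (a). It also bounds the number of adjacent devices by $CnR^2L^3=T^{o(1)}$.

Fix a BS $b_i$ in the region and $y\ge R\ge L^6$. At most $CyL^3\log y$ BSs lie at distance between $y$ and $y+1$ from $b_i$. Their devices are within $C\sqrt{L^3\log y}\le y/2$ of them. By (2), each such device has weight at most $C(L^3\log y)^{\eta/2}y^{-\eta}$ on $i$. The total nonadjacent weight is therefore at most

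$$CnL^{3+3\eta/2}\sum_{y\in\{R,R+1,\dots\}}y^{1-\eta}(\log y)^{1+\eta/2}\le CnL^{3+3\eta/2}R^{-(\eta-2)/2}=CL^{3-3\eta/2}.$$

This tends to zero because $\eta>2$. ∎

## Appendix B: Proof of Lemma 2

Let $v_1,\dots,v_m$ be equally spaced unit vectors, $r_0=L^{-2}$ and $\delta=r_0/m^2$. Place at least $A/40$ disjoint $6\times6$ tiles in the square. Call a tile with center $y$ *suitable* if each disk of radius $\delta$ about $y+r_0v_j$ holds exactly one BS, and no other BS is within distance $3$ of $y$. Tiles are suitable independently, with probability

$$(\pi\delta^2)^me^{-9\pi}=e^{-O(L\log L)}.$$

By Chebyshev's inequality, w.h.p. at least $Ae^{-O(L\log L)}$ tiles are suitable.

For $l\ne j$,

$$|v_j-r_0v_l|^2-|v_j-r_0v_j|^2\ge2r_0\big(1-\cos(2\pi/m)\big)\ge16\delta.$$

The two distances sum to at most $2$, so they differ by at least $8\delta$. In a suitable tile, the disk of radius $\delta$ about $y+v_j$ therefore lies in the cell of the $j$th BS.

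Condition on BSs that satisfy Lemma 1(a). The first device of each of these $m$ cells falls in the corresponding disk with joint probability at least $(\delta^2/L^4)^m=e^{-O(L\log L)}$, independently across tiles. A second use of Chebyshev's inequality gives $Ae^{-O(L\log L)}$ such tiles w.h.p.

In each of them, all distances between the $m$ devices and the $m$ BSs lie in $[1-3r_0,1+3r_0]$. By (2), for large $L$,

$$w_{ij}\ge w-\eta\log\frac{1+3r_0}{1-3r_0}\ge w-\frac1L.$$

These devices form a clique, and cliques from different tiles are disjoint. ∎
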